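# An Exact Coulomb Fluid and a Sharp Screening Law for Unitary Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a unitary ($\beta=2$) ensemble of any finite size $N$, we show that a normalized mean ratio of characteristic polynomials is a harmonic map into a negatively curved disc. Its boundary values are fixed by the exact mean eigenvalue density. For weights $w$ with $(1+x^2)^Nw$ bounded, adding an energy of this map to Dyson's functional gives the free energy and the gap formation probability exactly. For arbitrary weights, two ensembles whose mean densities agree on $(-L,L)$ have eigenvalue statistics in $[-1,1]$ within $C/L$ in total variation. The constant $C$ is absolute, and the order $1/L$ is optimal.

## I Introduction

The eigenvalues of a unitary random matrix ensemble behave like charges on a line with logarithmic repulsion. Dyson [1] replaced the charges by a continuous fluid in order to estimate the probability of a gap in the spectrum. Chen and Eriksen [2] applied the method to the $\alpha$-ensemble, with weight $\exp(-x^\alpha/\alpha)$ on $(0,\infty)$, whose orthogonal polynomials are in general not known explicitly.

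Their argument involves two heuristic principles. The first is that the free energy is the minimum of a functional of the density. The second, drawn from a screening argument, is that the probability of a gap is determined by the density nearby. We prove finite-$N$ versions of both for $\beta=2$, with the exact mean density in place of the fluid density.

An *ensemble* will mean an integer $N\ge1$ together with a positive measure $\mu$ on $\mathbb R$ that has more than $N$ points in its support and satisfies $\int(1+x^2)^{N-1}d\mu<\infty$. The eigenvalues have the law

$$\frac1{N!\,Z}\prod_{j<k}(x_j-x_k)^2\prod_{j=1}^N d\mu(x_j),\tag{1}$$

and $\langle\cdot\rangle$ denotes the average. With $p_n$ the orthonormal polynomials of $\mu$, the kernel, the mean density and the mean counting function are

$$K(x,v)=\sum_{n<N}p_n(x)p_n(v),\qquad d\sigma=K(x,x)\,d\mu,\qquad \mathcal N(x)=\sigma((-\infty,x]).\tag{2}$$

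We write $E[J]$ for the probability that $J$ contains no eigenvalue. When $d\mu=w\,dx$ with $w=e^{-u}$, we regard $\sigma$ as a function. Dyson's functional is then

$$F_0[\rho]=\int u\rho\,dx-\iint\ln|x-v|\,\rho(x)\rho(v)\,dx\,dv .\tag{3}$$

For weights of the $\alpha$ type, Claeys, Krasovsky and Minakov [3] obtained large-gap asymptotics by Riemann–Hilbert analysis. Exact corrections to the fluid energy are known on the circle from the Geronimo–Case and Borodin–Okounkov formula [4]. That formula requires a Wiener–Hopf factorization of the weight, so it does not cover a weight with a gap.

The closest results to the second principle are due to Lubinsky [5]. For a compactly supported measure with a locally positive continuous weight, he showed that bulk universality on the diagonal of $K$ implies it off the diagonal. Levin and Lubinsky [6] proved a soft-edge analogue under hypotheses on the equilibrium measures. Eichinger, Lukić and Woracek [7] characterized the regularly varying scaling limits for a fixed determinate measure. All of these are limit theorems with assumptions on the measure.

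It is classical that the whole density determines the potential [8], and insensitivity to distant changes is Kohn's principle of nearsightedness [9]. We know of no earlier locality estimate for these ensembles that is uniform in the weight.

In section **II** we show that the density determines a mean ratio of characteristic polynomials through a nonlinear Dirichlet problem. In section **III** the energy of its solution supplies the term missing from Eq. (3), provided $(1+x^2)^Nw$ is bounded. Section **IV** proves the screening law, with a bound independent of the sizes, the weights and the number of eigenvalues observed. Section **V** returns to the $\alpha$-ensemble and to unfolding. Three auxiliary arguments are placed in appendices.

## II The density as the boundary value of a harmonic map

Let $z$ lie in the upper half-plane $\mathbb H$, put $y=\operatorname{Im}z$, and take arguments in $(0,\pi)$. Define

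$$\omega(z)=\Big\langle\exp\Big(2i\sum_j\arg(z-x_j)-2i\int\arg(z-x)\,d\sigma(x)\Big)\Big\rangle .\tag{4}$$

Give the open unit disc $\mathbb D$ the metric $|d\omega|^2/(1-|\omega|^2)$, and call the resulting distance $\operatorname{dist}$. A smooth map $\mathbb H\to\mathbb D$ is harmonic for this metric when

$$\partial\bar\partial\omega+\frac{\bar\omega}{1-|\omega|^2}\,\partial\omega\,\bar\partial\omega=0 .\tag{5}$$

This is the field equation of the $SU(2)/U(1)$ coset model, whose solutions are known to be built from holomorphic and antiholomorphic data [10]. Here eigenvalue ensembles solve its Dirichlet problem.

**Theorem 1.** *For every ensemble, $\omega$ is a harmonic map $\mathbb H\to\mathbb D$, and $\omega(z)\to e^{2\pi i\mathcal N(x)}$ as $z\to x$ whenever $x$ is not an atom of $\sigma$. It is the only map with these properties. For any two ensembles and any real $\gamma$,*

$$\operatorname{dist}\big(\omega_1(z),e^{2\pi i\gamma}\omega_2(z)\big)\le\frac4{\sqrt\pi}\int\frac{y}{|z-x|^2}\,\min\big(1,|\mathcal N_1(x)-\mathcal N_2(x)-\gamma|\big)^{1/2}dx .\tag{6}$$

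*Proof.* The boundary values follow from Eq. (4) by bounded convergence.

Write $[\cdot,\cdot]$ for the determinant of two column vectors in $\mathbb C^2$. The Christoffel–Darboux formula reads $(x-v)K(x,v)=[\mathbf P(x),\mathbf P(v)]$, where the components of $\mathbf P$ are real polynomials of degrees $N$ and $N-1$. For non-real $z$ put $\mathbf Q(z)=\int\mathbf P(x)\,d\mu(x)/(z-x)$. Then

$$R(z,\zeta):=[\mathbf P(\zeta),\mathbf Q(z)]=1+(\zeta-z)\int\frac{K(\zeta,x)}{z-x}\,d\mu(x)=\Big\langle\prod_j\frac{\zeta-x_j}{z-x_j}\Big\rangle .\tag{7}$$

The last equality is the known ratio formula [11]. To check it, expand the product as $1+(\zeta-z)\sum_j l_j(\zeta)/(z-x_j)$, where $l_j$ are the Lagrange polynomials of the nodes $x_j$. Each $l_j$ is a quotient of Vandermonde determinants, so integrating out the other variables gives $\langle\sum_jl_j(\zeta)f(x_j)\rangle=\int K(\zeta,x)f(x)\,d\mu$.

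In particular,

$$R(z,z)=1,\qquad \partial_\zeta R(z,\zeta)\big|_{\zeta=z}=\int\frac{K(z,x)}{z-x}\,d\mu=\int\frac{d\sigma(x)}{z-x}=:G(z).\tag{8}$$

By Eq. (7), $r_z(x):=R(z,x)/(z-x)$ is the component of $1/(z-x)$ orthogonal in $L^2(\mu)$ to the polynomials of degree less than $N$. Hence

$$[\mathbf Q(z),\mathbf Q(\zeta)]=\int\frac{\zeta-x}{z-x}\,r_\zeta\,d\mu=(\zeta-z)\int r_zr_\zeta\,d\mu .\tag{9}$$

We now normalize by the potential of the exact density. On $\mathbb H$ set

$$D(z)=\exp\int\ln\frac{z-x}{|i-x|}\,d\sigma(x),\qquad \mathbf p=\mathbf P/D,\qquad \mathbf q=D\mathbf Q .$$

Since $D'/D=G$, Eq. (8) gives $[\mathbf p,\mathbf q]=1$ and $[\mathbf p',\mathbf q]=0=[\mathbf p,\mathbf q']$. Therefore

$$\mathbf p'=ia\,\mathbf q,\qquad \mathbf q'=ib\,\mathbf p,\qquad a=\frac{iK(z,z)}{D^2},\qquad b=iD^2\!\int r_z^2\,d\mu .\tag{10}$$

By Eq. (7), $\omega=[\mathbf p,\bar{\mathbf q}]$. We also need

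$$\Lambda=-i[\mathbf p,\bar{\mathbf p}]=\frac{2yK(z,\bar z)}{|D|^2},\qquad \Gamma=i[\mathbf q,\bar{\mathbf q}]=2y|D|^2\!\int|r_z|^2d\mu .\tag{11}$$

Both are positive. For $\Gamma$ this holds because $R(z,\cdot)$ is a nonzero polynomial of degree at most $N$. The Plücker identity for $\mathbf p,\mathbf q,\bar{\mathbf p},\bar{\mathbf q}$ gives $|\omega|^2+\Lambda\Gamma=1$, so $|\omega|<1$. From Eq. (10),

$$\partial\omega=a\Gamma,\qquad\partial\bar\omega=b\Lambda,\qquad\partial\Lambda=-a\bar\omega,\qquad\partial\Gamma=-b\omega .\tag{12}$$

Thus $\partial\bar\partial\omega=-a\bar b\,\bar\omega$ and $\partial\omega\,\bar\partial\omega=a\bar b\,(1-|\omega|^2)$. This proves Eq. (5).

In the coordinates $\omega=e^{i\varphi}\sin\vartheta$ the metric is $d\vartheta^2+\tan^2\!\vartheta\,d\varphi^2$, with curvature $-2/\cos^2\vartheta$. We use the following standard fact [12]: the distance between two harmonic maps into a complete simply connected manifold of nonpositive curvature is subharmonic.

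Our metric is incomplete, but locally both maps take values in some disc $\vartheta\le\vartheta_0<\pi/2$. Continue $\tan\vartheta$ beyond $\vartheta_0$ as a smooth convex function on $[0,\infty)$. This gives a complete metric of nonpositive curvature. Distances within the disc are unchanged, since radial retraction onto it does not increase lengths in either metric. So the distance between two solutions of Eq. (5) is subharmonic. It is also at most $\pi$.

Suppose two points of $\mathbb D$ tend to boundary points at angular distance $\varphi\le\pi$. Join them by two radial segments and an arc of the circle $\vartheta=\pi/2-h$. The limiting length is at most $2h+\varphi/h$, whose infimum over $0<h<\pi/2$ is $2\sqrt{2\varphi}$. The maximum principle for bounded subharmonic functions allows countably many exceptional boundary points. It gives both Eq. (6) and uniqueness. ∎

## III The exact free energy

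Let $\mathcal S_N$ be the set of functions $\rho\ge0$ with $\int\rho=N$ and $(1+x^2)\rho$ bounded. If $(1+x^2)^Nw$ is bounded, then $\sigma\in\mathcal S_N$. Appendix A shows that every $\rho\in\mathcal S_N$ arises in this way.

By Theorem 1 there is therefore a unique harmonic map $\omega_\rho$ with boundary values $\exp(2\pi i\int_{-\infty}^x\rho)$. Define

$$X[\rho]=\frac1\pi\int_{\mathbb H}\frac{|\bar\partial\omega_\rho|^2}{1-|\omega_\rho|^2}\,dA,\qquad F[\rho]=F_0[\rho]+X[\rho],\tag{13}$$

where $dA$ is area measure. The term $X$ does not involve the weight.

**Theorem 2.** *Let $w=e^{-u}\ge0$ be nonzero on a set of positive measure, with $(1+x^2)^Nw$ bounded. Then*

$$-\ln Z+N\ln2\pi=\min_{\rho\in\mathcal S_N}F[\rho],\tag{14}$$

*and the mean density is the only minimizer. If $J$ is a Borel set and $w$ does not vanish almost everywhere outside $J$, then*

$$-\ln E[J]=\min_{\rho\in\mathcal S_N,\ \rho|_J=0}F[\rho]-\min_{\rho\in\mathcal S_N}F[\rho].\tag{15}$$

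*Proof.* The main step is the identity

$$-\ln Z+N\ln 2\pi=F[\sigma].\tag{16}$$

Consider first $w_0=(1+x^2)^{-N}$, which is the circular ensemble in stereographic coordinates. Here $Z=2^{-N^2}(2\pi)^N$, $\sigma=N/\big(\pi(1+x^2)\big)$ and $F_0[\sigma]=N^2\ln2$. By uniqueness, $\omega=\big((z-i)/(z+i)\big)^N$. So $X=0$ and Eq. (16) holds.

Next let $(1+x^2)^Nw$ be smooth and positive on the circle $\mathbb R\cup\{\infty\}$. Interpolate by $w_\tau=w_0^{1-\tau}w^\tau$, and denote $\partial_\tau$ by a dot. The Cauchy integrals $\mathbf Q$ and $\ln D$ are smooth up to $\mathbb R$, jointly in $\tau$. On $\mathbb R$ we have $\bar{\mathbf Q}=\mathbf Q+2\pi iw\mathbf P$, so $\Gamma=2\pi w|D|^2$ there. That is,

$$\ln\Gamma=2U-u+\text{const},\qquad U(x)=\int\ln|x-v|\,\sigma(v)\,dv .\tag{17}$$

Consequently $f:=\partial\bar\omega/(1-|\omega|^2)=b/\Gamma$ is smooth up to $\mathbb R$.

The inversion $x\mapsto-1/x$ carries the ensemble to the one with weight $x^{-2N}w(-1/x)$. By Eq. (4) it carries $\omega$ to the corresponding map, up to a phase independent of $z$. Hence $\omega$ and the form $f\,dz$ are also smooth at infinity.

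Let $e$ be the integrand in Eq. (13). By Eq. (12), $\bar\partial f=\bar\omega|f|^2$, and so

$$\dot e=2\operatorname{Re}\big(f\,\bar\partial\dot\omega+\dot\omega\,\bar\omega|f|^2\big)=2\operatorname{Re}\bar\partial(\dot\omega f).$$

On $\mathbb R$ we have $\dot\omega f=2\pi i\,\dot{\mathcal N}\,\omega b/\Gamma=-2\pi i\,\dot{\mathcal N}\,\partial\ln\Gamma$. Stokes' theorem and an integration by parts give

$$\dot X=-\int\dot{\mathcal N}\,\frac{d\ln\Gamma}{dx}\,dx=\int(2U-u)\,\dot\sigma\,dx .$$

There are no boundary terms, since $\dot{\mathcal N}(\pm\infty)=0$ and $2U-u$ is bounded. On the other hand,

$$\dot F_0=\int\dot u\,\sigma\,dx+\int(u-2U)\,\dot\sigma\,dx .$$

The sum is $\int\dot u\,\sigma\,dx=-\partial_\tau\ln Z$. This proves Eq. (16) for smooth positive weights. Appendix B extends it to all the weights in the theorem.

Now let $\rho\in\mathcal S_N$ be the density of a weight $e^{-\tilde u}$ with partition function $\tilde Z$. Applying Eq. (16) to both weights gives

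$$F[\rho]-F[\sigma]=\ln Z-\ln\tilde Z+\int(u-\tilde u)\rho\,dx .$$

The right side is the relative entropy of the two eigenvalue laws. It is nonnegative and vanishes only when the laws coincide. This proves Eq. (14). Equation (15) follows on setting $u=+\infty$ on $J$. ∎

As a check, take $N=1$ and $w=\sigma$. Then Eq. (16) says

$$X[\sigma]=\int\sigma\ln\sigma+\iint\ln|x-v|\,\sigma(x)\sigma(v)+\ln2\pi .$$

This is the deficit in the sharp logarithmic Hardy–Littlewood–Sobolev inequality on the line [13].

## IV Screening

Take two ensembles, possibly of different sizes. Let $\mathbb P_1,\mathbb P_2$ be the laws of their sets of eigenvalues in $I=[-1,1]$. The total variation distance $\|\mathbb P_1-\mathbb P_2\|_{TV}$ is the largest difference between the probabilities they assign to an event.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every $L>1$.*

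*(i) If $\sigma_1=\sigma_2$ on $(-L,L)$, then*

$$\|\mathbb P_1-\mathbb P_2\|_{TV}\le C/L .\tag{18}$$

*In particular $|E_1[J]-E_2[J]|\le C/L$ for every Borel set $J\subset I$.*

*(ii) There is such a pair of ensembles with $|E_1[I]-E_2[I]|\ge1/(4L)$.*

*(iii) For any two absolutely continuous ensembles, put $n=\int_{-L}^L(\sigma_1+\sigma_2)$ and $\eta=\int_{-L}^L|\sigma_1-\sigma_2|$. Then*

$$\|\mathbb P_1-\mathbb P_2\|_{TV}\le C/L+C\sqrt{(1+n)\eta}.\tag{19}$$

We prove (i) by comparing first the matrices $\Psi_j=(\mathbf p_j\ \mathbf q_j)$, then the kernels, and then the laws. All constants below are absolute, and we may assume $L$ large. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

### Comparison of the matrices

Equations (7)–(12) survive if $\mathbf P$ is multiplied by a matrix in $SL_2(\mathbb R)$ and $D$ by a nonzero constant. The map $\omega=[\mathbf p,\bar{\mathbf q}]$ is only rotated. Put $t=\sqrt{1-|\omega|^2}$, and write $\Lambda=te^{\theta}$ and $\Gamma=te^{-\theta}$. We make three choices.

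First, scale each $D_j$ so that $\theta_j(i)=0$.

Second, because the densities agree, $g=D_1/D_2$ extends holomorphically and without zeros to $|z|<L$, with constant argument on $(-L,L)$. Rotate $D_1$ so that $g>0$ there. Then $\omega_1$ and $\omega_2$ have the same boundary values on $(-L,L)$. By Eq. (6),

$$\operatorname{dist}(\omega_1,\omega_2)\le\varepsilon:=C/L\qquad(z\in\mathbb H,\ |z|\le5).\tag{20}$$

Third, the numbers $\Lambda,\Gamma,\omega$ determine $\Psi^{-1}\bar\Psi$, and so they determine $\Psi\in SL_2(\mathbb C)$ up to a left factor in $SL_2(\mathbb R)$. We may therefore arrange that, at $z=i$,

$$\Psi_j=\frac1{2\sqrt{1+t_j}}\begin{pmatrix}1&-i\\-i&1\end{pmatrix}\begin{pmatrix}1+t_j&i\bar\omega_j\\ i\omega_j&1+t_j\end{pmatrix}.\tag{21}$$

Indeed, this unitary matrix has $\Lambda=\Gamma=t_j$ and $\omega=\omega_j$.

Write $f\lesssim h$ if $|f|\le C|y|^{-k}h$ for $|z|\le3$, with absolute $C$ and $k$. Set $\hat a=ae^{-\theta}$ and $\hat b=be^{\theta}$. Equations (10) and (11) give $|a|\le\Lambda/2y$ and $|b|\le\Gamma/2y$. With Eq. (12) this yields

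$$|\hat a|,\,|\hat b|\le\frac t{2y},\qquad|\partial\ln t|,\,|\partial\theta|\le\frac1{2y}.\tag{22}$$

Integration along the segment from $i$ to $z$ gives $e^{\pm\theta}\lesssim1$ and $(t(z)/t(i))^{\pm1}\lesssim1$. Gronwall's inequality for the pair $(e^{-\theta/2}\mathbf p,e^{\theta/2}\mathbf q)$ then gives $\Psi^{\pm1}\lesssim1$.

In the new variables, Eq. (12) implies

$$t\hat a=\partial\omega,\qquad t\hat b=\partial\bar\omega,\qquad 2t\,\partial\theta=\hat b\omega-\hat a\bar\omega,\qquad\partial\bar\partial\omega=-\hat a\,\overline{\hat b}\,\bar\omega .\tag{23}$$

The quantity $t$ may be arbitrarily small, so we must keep track of it. Let $\delta f=f_1-f_2$ and $T=t_1+t_2+\varepsilon$. The function $t$ is 1-Lipschitz for $\operatorname{dist}$, and $|d\omega|$ is $t$ times arc length. So Eq. (20) gives

$$|\delta t|\le\varepsilon,\qquad|\delta\omega|\le\varepsilon T .$$

For any $f_1,f_2$, the identity $(t_1+t_2)\delta f=2\delta(tf)-(f_1+f_2)\delta t$ gives

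$$T|\delta f|\le2|\delta(tf)|+2\varepsilon(|f_1|+|f_2|).\tag{24}$$

Apply this to $\hat a$ and $\hat b$, and then use the last equation in (23). We find

$$|\delta\hat a|+|\delta\hat b|\le C\Big(\frac{|\nabla\delta\omega|}T+\frac\varepsilon y\Big),\qquad|\partial\bar\partial\,\delta\omega|\le C\Big(\frac{|\nabla\delta\omega|}y+\frac{\varepsilon T}{y^2}\Big).$$

By Eq. (22), $T$ varies by a bounded factor on the disc of radius $y/2$ about $z$. Apply the interior gradient estimate for Poisson's equation there, absorbing the gradient term on the right in the usual way. For $|z|\le3$ this gives $|\nabla\delta\omega|\le C\varepsilon T/y$. Hence $|\delta\hat a|+|\delta\hat b|\le C\varepsilon/y$.

Equation (24) for $f=\partial\theta$ now gives $T|\nabla\delta\theta|\le C\varepsilon/y$. Integrating from $i$, we get $T\,\delta\theta\lesssim\varepsilon$. Since $a=\hat ae^\theta$, $b=\hat be^{-\theta}$ and $|\hat a|,|\hat b|\le T/2y$, it follows that $\delta a,\delta b\lesssim\varepsilon$.

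Let $B=\Psi_1\Psi_2^{-1}$. By Eq. (21), $B(i)=1+O(\varepsilon)$. By Eq. (10),

$$B'=i\Psi_1\begin{pmatrix}0&\delta b\\ \delta a&0\end{pmatrix}\Psi_2^{-1}.$$

Therefore

$$B'\lesssim\varepsilon,\qquad B-1\lesssim\varepsilon .\tag{25}$$

Explicitly,

$$B\mathbf v=g^{-1}[\mathbf v,\mathbf Q_2]\,\mathbf P_1+g\,[\mathbf P_2,\mathbf v]\,\mathbf Q_1 .\tag{26}$$

This formula extends $B$ to the lower half-disc, with $B(\bar z)=\overline{B(z)}$. So Eq. (25) holds there too.

### Comparison of the kernels

Put $\mathbf e_j(x)=\mathbf P_j(x)/\sqrt{K_j(x,x)}$. The eigenvalues form the determinantal process of the orthogonal projection $\mathsf K_j$ on $L^2(\sigma_j)$ with kernel

$$\mathsf K_j(x,v)=\frac{[\mathbf e_j(x),\mathbf e_j(v)]}{x-v},\qquad\mathsf K_j(x,x)=1 .$$

The functions

$$\mathsf k^j_z(x)=\frac{[\mathbf P_j(z),\mathbf e_j(x)]}{z-x},\qquad\mathsf r^j_z(x)=\frac{[\mathbf e_j(x),\mathbf Q_j(z)]}{z-x}$$

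are $K_j(z,x)$ and $r_z(x)$ divided by $\sqrt{K_j(x,x)}$. They lie in the range and the null space of $\mathsf K_j$, respectively. Since $\Psi_j(i)$ is unitary, $|\mathbf e_j|^2=|[\mathbf p_j(i),\mathbf e_j]|^2+|[\mathbf e_j,\mathbf q_j(i)]|^2$. So Eq. (11) gives

$$\int\frac{|\mathbf e_j|^2}{1+x^2}\,d\sigma_j=\frac{\Lambda_j(i)+\Gamma_j(i)}2\le1 .\tag{27}$$

For bounded real $\phi$ supported in $(-L,L)$, define operators from $L^2(\sigma_2)$ to $L^2(\sigma_1)$ by

$$\mathcal A(\phi)=\mathsf K_1\phi(1-\mathsf K_2),\qquad\mathcal H(\phi)=(1-\mathsf K_1)\phi\,\mathsf K_2 .$$

Because the densities agree, they have the same norm:

$$\|\mathcal A(\phi)\|_2^2=\int\phi^2d\sigma_1-\|\mathsf K_1\phi\,\mathsf K_2\|_2^2=\|\mathcal H(\phi)\|_2^2 .\tag{28}$$

Let $\mathcal E(\cdot,\cdot)$ be the associated symmetric bilinear form.

Fix a smooth real function $\chi$, supported in $(-2,2)$ and equal to 1 near $I$. Extend it to a smooth function supported in $|z|<3$ with $\bar\partial\chi=O(|y|^k)$ for every $k$. Put $dm=-\pi^{-1}\bar\partial\chi\,dA$. For $f$ holomorphic in $|z|<3$, the Cauchy–Pompeiu formula gives

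$$\int f\,dm=0,\qquad\int\frac{f(z)}{z-x}\,dm(z)=\chi(x)f(x)\quad(x\in\mathbb R).\tag{29}$$

Let $s(x)=g(x)\sqrt{K_2(x,x)/K_1(x,x)}>0$, and put $\phi_\pm=\chi s^{\pm1}$. Apply Eq. (29) to $g(z)\mathsf k_z^2(v)$ and to $g(z)^{-1}\mathsf k^1_z(x)$, and then project. This gives the kernels

$$\mathcal H(\phi_+)(x,v)=\int g(z)\,\mathsf r_z^1(x)\,\mathsf k_z^2(v)\,dm(z),\qquad\mathcal A(\phi_-)(x,v)=\int\frac{\mathsf k^1_z(x)\,\mathsf r^2_z(v)}{g(z)}\,dm(z).\tag{30}$$

We claim that

$$\mathcal E(\phi_+-\phi_-,\phi_+-\phi_-)=\iint\det\frac{B(z)-B(\zeta)}{z-\zeta}\,dm(z)\,dm(\zeta).\tag{31}$$

The kernels in Eq. (30) are real, so their squared norms are the integrals of their squares. Using Eq. (9),

$$\mathcal E(\phi_+,\phi_+)=-\iint g(z)g(\zeta)\,\frac{[\mathbf Q_1(z),\mathbf Q_1(\zeta)]\,[\mathbf P_2(z),\mathbf P_2(\zeta)]}{(z-\zeta)^2}\,dm\,dm .$$

The formula for $\mathcal E(\phi_-,\phi_-)$ is the same, with the indices exchanged and $g$ replaced by $1/g$.

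For the mixed term put $S(z,\zeta)=g(z)R_1(z,\zeta)/g(\zeta)$, which is holomorphic in $|\zeta|<L$. Equations (30), (29), (7) and (8) give in turn

$$\begin{aligned}\mathcal E(\phi_+,\phi_-)&=\int dm(z)\int\chi(x)S(z,x)\,\frac{K_2(z,x)}{z-x}\,d\mu_2(x)\\&=\iint S(z,\zeta)\,\frac{R_2(\zeta,z)-1+(\zeta-z)G_2(z)}{(z-\zeta)^2}\,dm\,dm .\end{aligned}$$

Since $g'/g=G_1-G_2$, we have

$$S(z,\zeta)\big(1-(\zeta-z)G_2(z)\big)=1+O\big((\zeta-z)^2\big).$$

The remainder divided by $(\zeta-z)^2$ is holomorphic in $\zeta$, so it integrates to zero. Therefore

$$\mathcal E(\phi_+,\phi_-)=\iint\frac{S(z,\zeta)R_2(\zeta,z)-1}{(z-\zeta)^2}\,dm\,dm .$$

To form $2\mathcal E(\phi_+,\phi_-)$, add this expression to its copy with $z$ and $\zeta$ exchanged. The four products of brackets that now occur are, by Eq. (26), the four terms of $\operatorname{tr}B(\zeta)^{-1}B(z)$. Since $\det B=1$,

$$2-\operatorname{tr}B(\zeta)^{-1}B(z)=\det\big(B(z)-B(\zeta)\big).$$

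This proves Eq. (31).

By Eq. (25), the difference quotient in Eq. (31) is at most $C\varepsilon|\operatorname{Im}z\operatorname{Im}\zeta|^{-k}$. Here we use the bound on $B'$ for points in the same half-plane, and the bound on $B-1$ otherwise. The measure $m$ absorbs these powers. With Eq. (28),

$$\|\mathcal A(\phi_+-\phi_-)\|_2=\|\mathcal H(\phi_+-\phi_-)\|_2\le C\varepsilon .\tag{32}$$

Next, by Eqs. (26) and (30), the operator $\Xi=\mathcal A(\phi_-)-\mathcal H(\phi_+)$ has kernel

$$\Xi(x,v)=-\int\frac{[\mathbf e_1(x),B(z)\mathbf e_2(v)]}{(z-x)(z-v)}\,dm(z).$$

For $x,v\in I$ we may replace $B$ by $B-1$, because $\int dm/\big((z-x)(z-v)\big)$ is a divided difference of $\chi$ and vanishes there. Equations (25) and (27) then give $\|1_I\Xi1_I\|_2\le C\varepsilon$.

Finally, let $\phi=\phi_++\phi_-$ and $V=\mathsf K_1\phi-\phi\,\mathsf K_2$. Then

$$V=\mathcal A(\phi)-\mathcal H(\phi)=2\Xi+\mathcal A(\phi_+-\phi_-)+\mathcal H(\phi_+-\phi_-),$$

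so $\|1_IV1_I\|_2\le C\varepsilon$. On $I$ we have $\phi=s+1/s\ge2$, and

$$V(x,v)+V(v,x)=\big(\phi(x)+\phi(v)\big)\big(\mathsf K_1(x,v)-\mathsf K_2(x,v)\big).$$

Hence $\|1_I(\mathsf K_1-\mathsf K_2)1_I\|_2\le C/L$. Write $1_\ell$ for the indicator of $[-\ell,\ell]$. Rescaling gives, for an absolute $c>0$,

$$\|1_\ell(\mathsf K_1-\mathsf K_2)1_\ell\|_2\le C\ell/L\qquad(0<\ell\le cL).\tag{33}$$

### Comparison of the laws

The law $\mathbb P_j$ is determinantal with operator $A_j=1_I\mathsf K_j1_I$ on $L^2(I,\sigma_1)$. Separate the near and far contributions by putting

$$X_j=1_2\mathsf K_j1_I,\qquad Y_j=1_2(1-\mathsf K_j)1_I,\qquad M_j=1_I\mathsf K_j(1-1_2)\mathsf K_j1_I .$$

Since $\mathsf K_j$ is a projection,

$$A_j=X_j^*X_j+M_j,\qquad1-A_j=Y_j^*Y_j+M_j .\tag{34}$$

By Eqs. (33) and (34), the differences $X_1-X_2$, $Y_1-Y_2$ and $\Delta:=M_1-M_2$ have Hilbert–Schmidt norm at most $C/L$. We show that also

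$$\|\Delta\|_1\le C/L .\tag{35}$$

Let $\Pi$ project $L^2(I,\sigma_1)$ onto the orthogonal complement of the eight components of $\mathbf e_1,\mathbf e_2,x\mathbf e_1,x\mathbf e_2$. As a function of $x$, the quantity $(1-x^2/v^2)\mathsf K_j(x,v)$ is annihilated by $\Pi$. So Eq. (27) gives

$$\|\Pi1_I\mathsf K_j(1-1_\ell)\|_2\le C\ell^{-2}\qquad(\ell\ge2).$$

Split the middle factor $1-1_2$ of $M_j$ into shells $\ell<|v|\le2\ell$, with $\ell=2,4,8,\dots$ and $2\ell\le cL$. By Eq. (33) and the Cauchy–Schwarz inequality, each shell contributes at most $C(\ell/L)\ell^{-2}$ to $\|\Pi\Delta\Pi\|_1$. The region beyond the last shell contributes at most $CL^{-4}$. Thus $\|\Pi\Delta\Pi\|_1\le C/L$. The remainder $\Delta-\Pi\Delta\Pi$ has rank at most 16, so its trace norm is at most $4\|\Delta\|_2$. This proves Eq. (35).

Set $W=(1+2\Delta)^{-1/2}$, so that $\|W-1\|_1\le C/L$. Define

$$X_3=\begin{pmatrix}X_2\\ \sqrt{M_1}\end{pmatrix}W,\qquad Y_3=\begin{pmatrix}Y_2\\ \sqrt{M_1}\end{pmatrix}W,\qquad A_3=X_3^*X_3=W(A_2+\Delta)W .$$

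By Eq. (34), $Y_3^*Y_3=1-A_3$. So $A_3$ is a finite-rank operator with $0\le A_3\le1$, and $\|A_3-A_2\|_1\le C/L$.

In Hilbert–Schmidt norm, $X_3$ and $Y_3$ are within $C/L$ of $\binom{X_1}{\sqrt{M_1}}$ and $\binom{Y_1}{\sqrt{M_1}}$. The moduli of these two operators are $\sqrt{A_1}$ and $\sqrt{1-A_1}$. The Araki–Yamagami inequality [14], $\||X|-|X'|\|_2\le\sqrt2\|X-X'\|_2$, therefore gives

$$\|\sqrt{A_1}-\sqrt{A_3}\|_2+\|\sqrt{1-A_1}-\sqrt{1-A_3}\|_2\le C/L .$$

Apply Eq. (C.2) to $A_1,A_3$ and Eq. (C.3) to $A_3,A_2$. This proves (i).

For (ii), take $N_1=1$ with $\mu_1=\delta_{-1}+\delta_1$. Take $N_2=2$ with $\mu_2=L(\delta_{-1}+\delta_1)+\delta_{-L}+\delta_L$. In the second ensemble the configurations $\{-1,1\}$ and $\{-L,L\}$ each have probability $L/(L+1)^2$. So both densities equal $\frac12(\delta_{-1}+\delta_1)$ on $(-L,L)$. But $E_1[I]=0$ and $E_2[I]=L/(L+1)^2\ge1/(4L)$.

For (iii), Eq. (C.4) and Appendix A allow us to approximate each $\sigma_j$ in $L^1$ and so to assume it bounded. Let $N=\lfloor n\rfloor+1$. Keep $\sigma_j$ on $(-L,L)$, discard the rest, and add a constant on $(L,L+1)$ to bring the mass to $N$. The two resulting elements of $\mathcal S_N$ are within $2\eta$ in $L^1$, and by Appendix A they are densities of ensembles. Compare these ensembles with each other by Eq. (C.4), and with the original ones by (i). ∎

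## V Conclusion

The $\alpha$-ensemble satisfies the hypotheses of Theorems 1 and 2 for every $\alpha>0$ and every $N$. Equation (15) is thus an exact form of the free energy difference considered in [2]. The constant in Theorem 3 does not deteriorate when $\alpha$ falls below $1/2$ and the moment problem becomes indeterminate. Any dependence of the hard-edge statistics on $\alpha$ must therefore be visible in the mean density near the edge, to the accuracy of Eq. (19).

Theorem 3 also bounds the error made in passing to Dyson's sine-kernel statistics. Suppose an absolutely continuous ensemble has been rescaled linearly so that $\eta=\int_{-L}^L|\sigma-1|\,dx\le1$, where $L\ge1$. Compare it with the ensemble of size $M$ and weight $(1+\pi^2x^2/M^2)^{-M}$, whose density is $(1+\pi^2x^2/M^2)^{-1}$. Letting $M\to\infty$ gives

$$\big|E[(-s,s)]-E_{\rm sine}[(-s,s)]\big|\le C\big(s/L+\sqrt{L\eta}\big),\qquad0<s<L,$$

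with no further assumption on the weight.

The errors in Theorem 3 are additive, so they do not resolve exponentially small gap probabilities. For those one has Eq. (15), which we have not evaluated asymptotically. Our proofs use the determinantal structure throughout, and we make no claim for $\beta\ne2$.

## Appendix A The weight with a given density

We use the minimization familiar from radial isotropic position [15]. Let $\rho\in\mathcal S_N$ and

$$\mathbf v(x)=(1+x^2)^{-(N-1)/2}(1,x,\dots,x^{N-1})^T,$$

so that $|\mathbf v|\le1$. On positive definite real matrices consider

$$\Phi(H)=\int\ln(\mathbf v^TH\mathbf v)\,\rho\,dx-\ln\det H .$$

This is invariant under scaling, so take $\|H\|=1$, with unit top eigenvector $\mathbf h$. Then $\mathbf v^TH\mathbf v\ge(\mathbf h\cdot\mathbf v)^2$.

With $x=\tan\varphi$, the function $\mathbf h\cdot\mathbf v$ is a trigonometric polynomial of degree less than $N$ whose norm is bounded below. Its Mahler measure is therefore bounded below as well. Since $(1+x^2)\rho$ is bounded, the first term of $\Phi$ is bounded below uniformly in $H$.

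Thus $\Phi\to\infty$ as $\det H\to0$, and $\Phi$ has a minimizer. At the minimizer,

$$\int\frac{\mathbf v\mathbf v^T}{\mathbf v^TH\mathbf v}\,\rho\,dx=H^{-1}.$$

So the weight $w=(1+x^2)^{1-N}\rho/(\mathbf v^TH\mathbf v)$ has moment matrix $H^{-1}$, and $K(x,x)w=\rho$. Also $(1+x^2)^Nw$ is bounded.

## Appendix B Convergence of the energy

Regard $(1+x^2)^Nw$ as a bounded function on the circle and convolve it with Poisson kernels. This gives smooth positive weights $w_k\to w$ almost everywhere, with $(1+x^2)^Nw_k$ uniformly bounded. By dominated convergence, the moments up to order $2N-2$, the partition functions and the values $F_0[\sigma_k]$ converge.

It remains to treat $X$. By inversion it suffices to consider the half-disc $|z|\le1$. From Eqs. (10)–(12), the integrand is

$$e=\frac{|b|^2\Lambda}{\Gamma}=K(z,\bar z)\,\frac{\big|\int r_z^2\,w\,dx\big|^2}{\int|r_z|^2w\,dx}.$$

In particular $e_k\to e$ pointwise.

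Write $f=1/(z-x)$ and $r_z=f-Kf$, with norms taken in $L^2(w)$. If $\|Kf\|^2\ge\frac12\|f\|^2$, the quotient above is at most $\|r_z\|^2\le\|Kf\|^2$. Otherwise use $\int r_z^2w=\int f^2w-\int(Kf)^2w$ and $\|r_z\|^2\ge\frac12\|f\|^2$. In both cases the quotient is at most

$$4\,\frac{|\int f^2w|^2}{\|f\|^2}+2\|Kf\|^2 .$$

Let $h$ be the Poisson integral of $w$. The first term equals $4\pi y|\nabla h|^2/h=4\pi y\nabla^2(h\ln h)$. The second is $O(\ln^2(2/y))$ on the half-disc. Hence, with a constant independent of $k$,

$$e_k\le\text{const}\cdot\big(y\nabla^2(h_k\ln h_k)+\ln^2(2/y)\big).$$

Take a smooth compactly supported $\psi\ge0$ equal to 1 on the half-disc. Green's formula gives

$$\int_{\mathbb H}\psi y\,\nabla^2(h\ln h)\,dA=\int_{\mathbb H}h\ln h\;\nabla^2(\psi y)\,dA+\int_{\mathbb R}\psi\,w\ln w\,dx .$$

For merely bounded $w$, obtain this by working on $y>y_0$ with $\psi\cdot(y-y_0)$ and letting $y_0\to0$.

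The right side converges along $w_k$ by bounded convergence. So the nonnegative functions $\psi y\nabla^2(h_k\ln h_k)$ converge pointwise and their integrals converge to the integral of the limit. The generalized dominated convergence theorem gives $X[\sigma_k]\to X[\sigma]$.

## Appendix C Distances between determinantal processes

Write $\mathbb P_A$ for the determinantal process of a real finite-rank operator $0\le A\le1$.

Let $U,U'$ be isometries from $\mathbb R^n$ into an $L^2$ space. The processes of their range projections have densities $\Phi^2$ and $\Phi'^2$, where $\Phi,\Phi'$ are normalized Slater determinants with inner product $\det U^*U'$. By the Cauchy–Schwarz inequality the squared distance is at most $1-(\det U^*U')^2$. If $s_k\le1$ are the singular values of $U^*U'$, this is at most $2\sum(1-s_k)\le\|U-U'\|_2^2$. Thus

$$\|\mathbb P_{UU^*}-\mathbb P_{U'U'^*}\|_{TV}\le\|U-U'\|_2 .\tag{C.1}$$

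Given $A$ and $A'$, choose a finite-dimensional space $\mathcal V$ containing both ranges. Apply Eq. (C.1) to the isometry $f\mapsto(\sqrt Af,\sqrt{1-A}f)$ of $\mathcal V$ into $L^2\oplus\mathcal V$ and to its analogue for $A'$. Here the second summand is regarded as functions on an auxiliary finite set. Discarding the points in that set gives the Powers–Størmer type bound [16]

$$\|\mathbb P_A-\mathbb P_{A'}\|_{TV}\le\|\sqrt A-\sqrt{A'}\|_2+\|\sqrt{1-A}-\sqrt{1-A'}\|_2 .\tag{C.2}$$

If $0\le A\le A'\le1$, the two processes can be coupled so that the first is contained in the second [17]. Their distance is then at most $\operatorname{tr}(A'-A)$. For general $A$ and $A'$ we may assume, by continuity, that both lie strictly between 0 and 1 on $\mathcal V$. Pass from $A$ to $A'$ by alternately adding $(A'-A)_+/k$ and subtracting $(A'-A)_-/k$, with $k$ large. Summing over the steps gives

$$\|\mathbb P_A-\mathbb P_{A'}\|_{TV}\le\|A-A'\|_1 .\tag{C.3}$$

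Finally, consider two ensembles of the same size $N$, with weights $w_1,w_2$ and full eigenvalue laws $\mathbb P^{w_1},\mathbb P^{w_2}$. We adapt a majorization argument of Hamilton and Moitra [18] to show that

$$\|\mathbb P^{w_1}-\mathbb P^{w_2}\|_{TV}^2\le3N\int|\sigma_1-\sigma_2|\,dx .\tag{C.4}$$

Choose polynomials $f_1,\dots,f_N$ of degree less than $N$, orthonormal for $w_1$ and orthogonal for $w_2$. Order them so that $\lambda_k=1/\int f_k^2w_2$ is nondecreasing. Let $\nu^1(x)$ and $\nu^2(x)$ be the probability vectors proportional to $(f_k(x)^2)_k$ and $(\lambda_kf_k(x)^2)_k$. Then $\sigma_1\nu_k^1=f_k^2w_1$ and $\sigma_2\nu_k^2=\lambda_kf_k^2w_2$, and each of these has integral 1.

As $k$ increases, $\nu_k^2-\nu_k^1$ changes sign at most once, from negative to positive. Hence $\sum_k|\nu_k^2-\nu_k^1|\le2\sum_kk(\nu_k^2-\nu_k^1)$. Integrating against $\sigma_1$ gives

$$\int\sigma_1\sum_k|\nu_k^2-\nu_k^1|\le2\int(\sigma_1-\sigma_2)\sum_kk\nu_k^2\le2N\int|\sigma_1-\sigma_2| .$$

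It follows that

$$\sum_k\int f_k^2\big(\sqrt{w_1}-\sqrt{\lambda_kw_2}\big)^2\le\sum_k\int|\sigma_1\nu_k^1-\sigma_2\nu_k^2|\le3N\int|\sigma_1-\sigma_2| .$$

Equation (C.1), applied to the orthonormal systems $f_k\sqrt{w_1}$ and $f_k\sqrt{\lambda_kw_2}$, now gives Eq. (C.4).
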